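\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Infinitely wide Z\lowercase{e}NN\lowercase{s} break the spectral bias barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zeta Neural Networks (ZeNNs) were designed to remain genuine networks at infinite width and to learn high frequencies. The second property has so far rested on experiments. We prove it, in a form that no fixed kernel method can match. Consider regression on an interval from $n$ noisy samples, for targets whose Fourier coefficients decay like $k^{-\beta}$. We show that $t$ descent steps resolve at most order $t$ frequencies in a large class of models, which includes kernel methods and shallow multi-layer perceptrons of any width, with or without feature learning. In contrast, an infinitely wide sine ZeNN with decay exponent $1<\alpha<3/2$, started from an orthogonal system and with all its parameters trained, resolves $t^{1/\delta}$ frequencies for an explicit $\delta<1$. Up to logarithms, it attains the minimax rate in $n^{\delta/(2\beta)}$ steps, where those models need $n^{1/(2\beta)}$. For $\alpha=1.1$ the comparison is $n^{1/11}$ against $n^{5/11}$. The tangent kernel is infinite in this regime and the linearized network diverges in one step, so the nonlinear motion of the features is essential.
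\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Carvalho, Costa, Mour\~ao and Oliveira \cite{ZeNN} modified the multi-layer perceptron (MLP) by numbering its neurons, damping the $j$-th one by $j^{-\alpha}$, and multiplying its input by $j$. They showed that the resulting ZeNNs converge pointwise at infinite width, that the limit need not be Gaussian, and that its tangent kernel depends on the parameters. They also observed that sine ZeNNs fit high frequencies remarkably well.

This leaves a basic question. Can an infinitely wide ZeNN, once trained, do something that a network caught in the Gaussian trap cannot do, whatever its kernel? We answer it affirmatively, for the task that motivated the architecture.

\subsection{The spectral bias of wide networks}

Let us first see what has to be overcome.

\emph{A finite kernel forces a bias.} Gradient descent with a kernel learns the $k$-th eigenfunction in a time inversely proportional to the $k$-th eigenvalue. If the kernel is bounded on the diagonal, its eigenvalues are summable, so this time grows faster than $k$. Fourier features can place the spectrum where it is needed, but they cannot evade this constraint.

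\emph{Feature learning alone does not remove it.} We will see that the same limit applies whenever a small change of the parameters can only produce a function of proportionally small complexity. This includes MLPs in the mean-field scaling.

\emph{A flatter spectrum is unstable.} A linear model with non-summable eigenvalues would be faster on the population loss. On a finite sample, however, its infinitely many high modes all respond to the noise, and the first gradient step diverges.

\subsection{The ZeNNs under study}

\begin{definition}
A sine ZeNN of width $N\in\mathbb N\cup\{\infty\}$ is the function
\begin{equation}\label{eq:zenn}
f_\theta(x)=\sum_{j=1}^N \frac1{j^{\alpha}}\big(a_j\sin(jw_jx+b_j)+c_j\big),
\qquad \theta=(a_j,w_j,b_j,c_j)_j .
\end{equation}
\end{definition}

\begin{remark}
Two different sums govern this network.
\begin{itemize}
\item The output of neuron $j$ has size $j^{-\alpha}$, wherever its frequency goes. These sizes are summable when $\alpha>1$.
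\item Its derivative in $w_j$ has size $j^{1-\alpha}$. These sizes are square summable only when $\alpha>3/2$.
\end{itemize}
We work in the window $1<\alpha<3/2$, where the network exists but its tangent kernel, the ZeNTK, does not. The one-dimensional regression experiments of \cite{ZeNN} use $\alpha=1.1$.
\end{remark}

\subsection{Contributions}

Theorem~\ref{thm:main} determines, up to constants, the worst-case learning curve of a ZeNN trained on noisy data, uniformly over all large widths including $N=\infty$. Theorem~\ref{thm:barrier} shows that kernel methods and MLPs have a strictly worse exponent. So do ZeNNs with $\alpha>3/2$, which makes the upper end of the window sharp. Theorem~\ref{thm:features} shows that the gain is lost if the network is linearized.

The mechanism uses all three design principles of \cite{ZeNN}. The frequency factor gives the low neurons a non-summable spectrum of learning rates. Orthogonality keeps their dynamics close to diagonal. The remaining neurons are thrown far from their initial frequencies by the noise, but the convergence factor caps their effect. Section~\ref{sec:scope} describes the limits of these results.

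\subsection{Related results}

Spectral bias was identified in \cite{Rahaman} and related to the neural tangent kernel (NTK) of \cite{Jacot} in \cite{Basri,Cao}. Architectural remedies include Fourier features \cite{Tancik}, SIREN \cite{Sitzmann} and multi-scale networks \cite{Liu}, and more recently harmonic activations \cite{Molina} and frequency reparameterizations \cite{FiRe}. The analyses in \cite{Tancik,Molina,FiRe} go through a finite tangent kernel. One can also reshape the spectrum by preconditioning the optimizer \cite{Geifman,YangLi}.

Early-stopped gradient descent is known to attain minimax rates for kernels \cite{RWY} and for networks close to their kernel limit \cite{Kuzborskij}. Our concern is the number of steps that this takes. Improved learning exponents due to feature learning were derived in a solvable model in \cite{Bordelon}.

Neuron-dependent scalings also appear in \cite{Caron}, where global convergence rests on an NTK component, and in \cite{Suzuki}, where noisy gradient descent is shown to beat linear estimators statistically. We use no injected noise, regularization or preconditioning. We know of no earlier generalization guarantee for an infinitely wide network with an infinite tangent kernel.

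Some of our tools are borrowed. A large output scale and centering come from lazy training \cite{COB}. Bounding the speed of training through the complexity of the reachable functions is an idea of Wojtowytsch and E \cite{WE}, who used it in high dimension. The stability of an orthogonal system under small frequency shifts is classical \cite{Young}.

\section{Main theoretical results: regular models versus ZeNN}\label{sec:results}

We state the results here and prove them in the appendices. Throughout, $\jb s=1+|s|$ and $\ell(s)=\log(e+s)$. Fix
\begin{equation}\label{eq:exponents}
1<\alpha<\frac32,\qquad 1\le p<\frac1{2-\alpha},\qquad
\beta=1+p(\alpha-1),\qquad \delta=1-p(3-2\alpha).
\end{equation}
These satisfy $0<\beta-1<\delta<1$. The simplest case is $p=1$, where $\beta=\alpha$ and $\delta=2\alpha-2$.

Inputs lie in $I=[L,L+\pi]$, with $L$ a positive multiple of $2\pi$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of the uniform probability on $I$. The functions $e_0=1$ and $e_k=\sqrt2\cos kx$ form an orthonormal basis. For $R\ge1$ the targets are
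\[
\Hc=\Big\{\sum_{k\ge0}h_ke_k:\ |h_k|\le R\phi(k)\Big\},\qquad \phi(s)=\frac1{\jb s^{\beta}\,\ell(s)} .
\]
Every continuous, piecewise $C^2$ function belongs to $\Hc$ for some $R$, as do rough signals with a power-law spectrum. Discarding the frequencies above $K$ costs a squared error of order $R^2\Ec(K)$ in the worst case, where
\[
\Ec(K)=\jb K\,\phi(K)^2=\jb K^{1-2\beta}\,\ell(K)^{-2}.
\]

We observe $Y_i=h(X_i)+\xi_i$ for $1\le i\le n$. The $X_i$ are uniform on $I$, the $\xi_i$ are standard Gaussian, and all are independent. The loss of a function $f$ is $\Lc=\frac1{2n}\sum_i(Y_i-f(X_i))^2$.

\begin{definition}[Orthogonal initialization]\label{def:init}
Given $M\in\mathbb N$ and $\kappa>0$, group the neurons in blocks $B_k=\{j: Mk^p<j\le M(k+1)^p\}$, $k\ge0$. For $j\in B_k$ set
\[
w_j=k/j,\qquad b_j=c_j=0,\qquad a_j=\pm\kappa,
\]
with independent uniform signs. If $p=1$ we take $M=1$ and center the network, that is, we train $f_\theta-f_{\theta(0)}$. If $p>1$ we train \eqref{eq:zenn} as it stands.
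\end{definition}

All parameters follow gradient descent, $\theta(t+1)=\theta(t)-\eta\nabla\Lc(\theta(t))$, and $f_t$ denotes the function after $t$ steps. For $N=\infty$ the update is read coordinate by coordinate. The $a_j$ and $c_j$ then stay bounded at each step, so the series defining $f_t$ converges uniformly.

\begin{theorem}[ZeNNs learn high frequencies]\label{thm:main}
Assume \eqref{eq:exponents}, and let $R\ge1$ and $0<\vartheta<1$. There are $L,M,\kappa,\eta,n_0$, a constant $C=C(\alpha,p)$, and integers $T_n$ with
\[
n^{\delta/(2\beta)}(\log n)^{-C}\le T_n\le n^{\delta/(2\beta)},
\]
such that the following holds for every $n\ge n_0$ with probability at least $1-\vartheta$. For all widths $n\le N\le\infty$ and all $t\le T_n$,
\begin{equation}\label{eq:law}
C^{-1}R^2\,\Ec\big(t^{1/\delta}\big)\le\sup_{h\in\Hc}\|f_t-h\|^2\le C R^2\,\Ec\big(t^{1/\delta}\big).
\end{equation}
In particular, after $T_n$ steps the squared error is at most $n^{-(2\beta-1)/(2\beta)}$ times a power of $\log n$.
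\end{theorem}

In the supremum, the inputs, noise and signs are fixed, and the network is trained on the labels generated by $h$. The initialization and the step size do not depend on $n$.

\begin{remark}\label{rem:flow}
The speed does not come from large steps. The same bounds hold for any smaller step $\varsigma\eta$, with $t$ equal to $\varsigma$ times the number of steps. They therefore hold for gradient flow at every finite width $N\ge n$.
\end{remark}

We now describe the competitors.

\begin{definition}
A \emph{model} is a family of functions $g_\theta\in L^2(I)$, with $\theta$ in a Hilbert space, together with a starting point $\theta_0$ such that $g_{\theta_0}=0$. It is \emph{regular} if for every $\rho>0$ there are a symmetric set $\Dc\subset L^2(I)$ and a constant $G$ such that
\[
g_\theta\in\|\theta-\theta_0\|\,\Dc\quad\text{if }\|\theta-\theta_0\|\le\rho,
\qquad\quad
\E\sup_{g\in\Dc}\sum_{i=1}^n\xi_ig(X_i)\le G\sqrt n\quad\text{for all }n.
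\]
A \emph{descent sequence} with step $\eta$ is any data-dependent sequence $\theta_0,\theta_1,\dots$ with
\[
\|\theta_{t+1}-\theta_t\|^2\le2\eta\,\big(\Lc(\theta_t)-\Lc(\theta_{t+1})\big).
\]
\end{definition}

One example is gradient descent with steps $\eta_t\le\eta$ that decrease the loss by at least $\frac12\eta_t\|\nabla\Lc\|^2$. Another is gradient flow sampled at multiples of $\eta$.

\begin{proposition}\label{prop:examples}
After subtracting their initial function, the following models are regular.
\begin{enumerate}
\item[(i)] Linear models whose kernel $\mathsf k$ satisfies $\E\,\mathsf k(X,X)<\infty$. These include infinitely wide MLPs of any depth in the NTK regime, and Fourier features.
\item[(ii)] Shallow MLPs with output normalization $N^{-s}$, $\frac12\le s\le1$, and the usual learning rate factor $N^{2s-1}$. The activation may be ReLU, or any function with bounded first and second derivatives. The constant $G$ is uniform in $N$ if the empirical fourth moments of the initial parameters are bounded.
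\item[(iii)] Any fixed finite network with $C^2$ activations.
\item[(iv)] Infinitely wide sine ZeNNs with $\alpha>3/2$ and bounded initial parameters.
\end{enumerate}
\end{proposition}

\begin{theorem}[The spectral bias barrier]\label{thm:barrier}
Consider a regular model trained by a descent sequence with step $\eta$. There is $c>0$, depending only on $\beta$, $\eta$ and the constant $G$ for $\rho=1+\sqrt{20\eta}$, with the following property. For all $n,t\ge1$, some $h\in\Hc$ satisfies
\[
\mathbb P\big(\|g_{\theta_t}-h\|^2\ge c\,\Ec(t)\big)\ge 1/100 .
\]
For an arbitrary estimator the same statement holds with $c=c(\beta)$ and with $\Ec(n^{1/(2\beta)})$ in place of $\Ec(t)$.
\end{theorem}

The last statement is the standard minimax bound. Thus the ZeNN is statistically optimal up to logarithms, and a regular model needs about $n^{1/(2\beta)}$ steps to catch up with it. For $\alpha=1.1$ and $p=1$, omitting logarithms, the comparison reads:
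\begin{center}
\begin{tabular}{lcc}
\toprule
& squared error after $t$ steps & steps to the minimax rate $n^{-6/11}$\\
\midrule
ZeNN & $t^{-6}$ & $n^{1/11}$\\
any regular model & at least $t^{-6/5}$ & at least $n^{5/11}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
Every pair with $1<\beta<2$ and $\beta-1<\delta<\min\{1,2\beta-2\}$ is realized by an uncentered ZeNN: take $p=2\beta-1-\delta$ and $\alpha=1+(\beta-1)/p$. The ratio $1/\delta$ between the two learning exponents can therefore be arbitrarily large.
\end{remark}

Finally, we turn to the role of the features. If the hidden layer is frozen, the ZeNN becomes a model of type (i) and falls under the barrier. Linearizing it fails in a different way.

\begin{theorem}[ZeNNs are not described by their ZeNTK]\label{thm:features}
Assume \eqref{eq:exponents} and the orthogonal initialization. For all $L,M,\kappa,\eta>0$ as above, $n\ge1$ and $h\in\Hc$, the following hold almost surely.
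\begin{enumerate}
\item[(i)] At infinite width, the first step moves the frequencies by unbounded amounts:
\[
\limsup_{j\to\infty}|jw_j(1)-jw_j(0)|=\infty .
\]
\item[(ii)] For the linearization of the width-$N$ network at $\theta(0)$, the loss after one gradient step tends to $+\infty$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

So no output scale, however large, makes these networks lazy at infinite width.

\section{Scope of the results}\label{sec:scope}

Theorem~\ref{thm:main} concerns one-dimensional uniform inputs, translated by a large constant. The translation makes the factor $x$ in $\partial f/\partial w_j$ nearly constant. The hidden weights start on an orthogonal system, and the output scale $\kappa$ is a large multiple of $R$. We do not treat Gaussian hidden weights. The neurons that carry the signal move only slightly in phase; the strongly nonlinear motion takes place above the resolved band.

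The barrier concerns a single model, or a family with uniform constants, which is the natural setting for infinite-width limits. It does not apply to a kernel or preconditioner tuned to $n$, nor to momentum methods. It counts steps and not arithmetic operations.

\appendix

\section{Proof of Theorem \ref{thm:main}}

The proof keeps every cosine coefficient of the residual below an envelope that recedes with time.

\subsection{Constants and notation}

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$ and $p$. The symbols $O_*$ and $o_*$ refer to $n\to\infty$ and may also depend on $R,L,M,\kappa$. They are uniform in $N$, $h$, $t$ and all indices. Put
\[
\lambda=\beta-\delta=p(2-\alpha)\in(0,1),
\]
and write $\cos kx=\varrho_ke_k$, so that $\varrho_k^2\in\{1,\frac12\}$.

The block $B_k$ has $\asymp M\jb k^{p-1}$ elements, all between $\jb k$ and $M\jb k^p$. For $k\ge1$ they are $\asymp Mk^p$. Since $2\alpha-2<1$, it follows for every $k\ge0$ that
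\[
S_k:=\sum_{j\in B_k}j^{2-2\alpha}\asymp M^{3-2\alpha}\jb k^{-\delta}.
\]
We choose a small $\eps>0$ depending only on $\alpha$ and $p$, then $L\ge1/\eps$, then $M$ as in Lemma~\ref{lem:event}, and finally
\[
\kappa=\frac{RM^{\alpha-1}}{\eps},\qquad \eta=\frac1{\kappa^2L^2\sup_kS_k}\le\eps^2 .
\]
Set $\gamma_k=\eta\kappa^2L^2\varrho_k^2S_k\in(0,1]$ and $\mu_j=\eta\kappa L^2j^{2-\alpha}$. For $j\in B_k$,
\begin{equation}\label{eq:rates}
\gamma_k\asymp\jb k^{-\delta},\qquad
\mu_j\lesssim\frac\eps R\jb k^{\lambda},\qquad
\sum_{j\in B_k}\kappa j^{-\alpha}\mu_j=\frac{\gamma_k}{\varrho_k^2},\qquad
\sum_{j\in B_k}\kappa j^{-\alpha}=O_*(\jb k^{-\beta}).
\end{equation}
For real $\omega\ge0$ and integers $m,k\ge0$, define the envelope $E$ and two coupling kernels by
\[
K_t=t^{1/\delta},\qquad E_\omega(t)=R\phi(\omega+K_t),\qquad
H_{m\omega}=\frac{\jb\omega}{\jb{m-\omega}\jb{m+\omega}},\qquad
Q_{mk}=\frac1{\jb{m-k}^2}+\frac{H_{mk}}{\ell(k)}.
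\]
We use freely that $\phi$ is decreasing and that $\phi(2s)\asymp\phi(s)$.

\subsection{Three lemmas}

\begin{lemma}\label{lem:coef}
For real-valued $g\in C^2(I)$,
\[
|(ge^{\ii\omega x},e_m)|\lesssim\|g\|_{C^2}H_{m\omega},\qquad
|(g\cos kx,e_m)|\lesssim\|g\|_{C^2}\jb{m-k}^{-2}.
\]
\end{lemma}

\begin{proof}
The case $|m-\omega|\le1$ is trivial. Otherwise, integrate each of $\int_Ige^{\ii(\omega\pm m)x}dx$ by parts twice. At the endpoints of $I$ we have $e^{\ii mx}=e^{-\ii mx}=\cos mx$. The two first-order boundary terms therefore add up to the boundary values of
\[
g(x)\,e^{\ii\omega x}\cos(mx)\,\frac{2\omega}{\ii(\omega^2-m^2)} .
\]
These are $O(\|g\|_{C^2}H_{m\omega})$, and they are purely imaginary if $\omega$ is an integer. The other terms are $O(\|g\|_{C^2}\jb{m-\omega}^{-2})$. Finally, $\jb{m-\omega}^{-2}\le2H_{m\omega}$.
\end{proof}

\begin{lemma}\label{lem:sums}
The following estimates hold.
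\begin{enumerate}
\item[(a)] $\sum_{s<t}E_k(s)\lesssim R\phi(k)\min\{t,\jb k^\delta\}$.
\item[(b)] $R\phi(k)e^{-\gamma_kt/2}\lesssim E_k(t)$ and $E_0(t)\lesssim E_k(t)/\phi(k)$.
\item[(c)] $\sum_kQ_{mk}\phi(k)\lesssim\phi(m)$ and $\sum_kQ_{mk}\gamma_k\lesssim\gamma_m$.
\item[(d)] $\sum_m\jb{m-k}^{-2}E_m(t)\lesssim E_k(t)$.
\item[(e)] $\sum_mH_{m\omega}\lesssim\ell(\omega)$ and
$\sum_mH_{m\omega}E_m(t)\lesssim\ell(\omega)E_\omega(t)+\mathbf 1_{\omega>K_t}\,R\jb{K_t}^{1-\beta}/\jb\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each term is at most $R\phi(k)$. For $s\ge\jb k^\delta$ use instead $E_k(s)\le Rs^{-\beta/\delta}/\ell(k)$, which is summable because $\beta>\delta$.

(b) We have $\phi(k)/\phi(k+K_t)\le(1+K_t/\jb k)^{\beta+1}$, while $\gamma_kt\asymp(K_t/\jb k)^\delta$. The second claim follows from $\phi(k)\phi(K_t)\le2\phi(k+K_t)$.

(c) For $k\le m/2$ we have $Q_{mk}\lesssim\jb k/\jb m^2$, and we use $\beta,\delta<2$. For $k\ge2m$ we have $Q_{mk}\lesssim1/\jb k$, and we use $\beta,\delta>0$. In between, $\sum_kQ_{mk}\lesssim1$, and the weights at $k$ and $m$ are comparable.

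(d) If $m\ge k/2$ or $k\le K_t$, then $E_m(t)\lesssim E_k(t)$. If $k>K_t$, the terms $m<k/2$ contribute $O(R\jb k^{-2})$. This is $O(E_k(t))$ because $\beta<2$.

(e) The first bound is immediate. For the second, argue as in (d). When $\omega>K_t$, the terms $m<\omega/2$ have $H_{m\omega}\lesssim1/\jb\omega$, and $\sum_mE_m(t)\lesssim R\jb{K_t}^{1-\beta}$.
\end{proof}

\begin{lemma}\label{lem:event}
There is a choice of $M$, equal to $1$ if $p=1$, such that for large $n$ the following hold with probability at least $1-\vartheta$.
\begin{enumerate}
\item[(a)] $|(f_0,e_m)|\le R\phi(m)$ for every $m$ and every width.
\item[(b)] For $g\in\{1,x/L\}$ and every $\omega\in\mathbb R$,
\[
\Big|\frac1n\sum_ig(X_i)e^{\ii\omega X_i}-(ge^{\ii\omega x},1)\Big|
+\Big|\frac1n\sum_i\xi_ig(X_i)e^{\ii\omega X_i}\Big|
=O_*\bigg(\sqrt{\frac{\log(n+|\omega|)}n}\bigg).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
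(a) If $p=1$ then $f_0=0$. If $p>1$ then $f_0=\sum_{k\ge1}A_k\sin kx$, where $A_k$ is a partial sum of $\sum_{j\in B_k}j^{-\alpha}a_j$. The full sum has standard deviation
\[
\sigma_k\lesssim (R/\eps)\,M^{-1/2}k^{-\beta-(p-1)/2}.
\]
By the inequalities of L\'evy and Hoeffding, with probability at least $1-\vartheta/2$ all partial sums in all blocks are at most $\sigma_k\sqrt{2\log(16k^2/\vartheta)}$ in absolute value. Since $p>1$, taking $M$ large gives $|A_k|\le cR\phi(k)/\ell(k)$ for any prescribed $c>0$. Now apply Lemmas~\ref{lem:coef} and~\ref{lem:sums}(c).

(b) The summands are centered and uniformly sub-Gaussian. For fixed $\omega$, the bound with a large enough constant therefore fails with probability $O((n+|\omega|)^{-5})$. A union bound covers all $\omega\in\mathbb Z/n$. With probability tending to one, $\frac1n\sum_i|\xi_i|\le2$. The left side is then $O_*(1)$-Lipschitz in $\omega$, which covers the remaining $\omega$.
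\end{proof}

From now on we work on this event, and the argument is deterministic.

\subsection{The induction}

Let
\[
J=\Big\lfloor\big(n/\log^4n\big)^{1/(2\beta)}\Big\rfloor,\qquad
T=T_n=\Big\lfloor\big(J(\log n)^{-4/(1-\lambda)}\big)^{\delta}\Big\rfloor .
\]
Then
\begin{equation}\label{eq:scales}
\phi(J)\asymp\frac{J^{-\beta}}{\log n}\asymp\frac{\log n}{\sqrt n},\qquad
\Big(\frac{K_T}J\Big)^{1-\lambda}\le\frac1{\log^4n}.
\end{equation}
Call $j\in B_k$ a \emph{head} neuron if $k\le J$, and a \emph{tail} neuron otherwise. Since $p<2<2\beta$, all head neurons are present when $N\ge n$ and $n$ is large.

For $j\in B_k$ write
\[
\omega_j=jw_j,\qquad \psi_j(x)=(\omega_j-k)x+b_j,\qquad f^j=j^{-\alpha}a_j\sin(kx+\psi_j).
\]
We measure the displacement of the neuron by
\[
u_j=L|\omega_j-k|+|b_j|+|a_j-a_j(0)|/\kappa ,
\]
so that $\|\psi_j\|_{C^2}\lesssim u_j$. We separate the motion of the tail from the rest of the residual:
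\[
z_t=\sum_{j\text{ tail}}(f^j_t-f^j_0),\qquad r_t=h-f_t+z_t,\qquad d_m(t)=(r_t,e_m).
\]
Let $\Lambda_t(g)=\frac1n\sum_i(Y_i-f_t(X_i))g(X_i)$. The forces on neuron $j$ are
\[
F^w_j=\Lambda_t\Big(\frac xL\cos(kx+\psi_j)\Big),\qquad
F^b_j=\Lambda_t\big(\cos(kx+\psi_j)\big),\qquad
F^a_j=\Lambda_t\big(\sin(kx+\psi_j)\big).
\]
A gradient step is exactly
\begin{equation}\label{eq:update}
L\,\Delta\omega_j=\frac{a_j}\kappa\mu_jF^w_j,\qquad
\Delta b_j=\frac{a_j}\kappa\frac{\mu_jF^b_j}{(Lj)^2},\qquad
\frac{\Delta a_j}\kappa=\frac{\mu_jF^a_j}{(\kappa Lj)^2},\qquad
\Delta c_j=\eta j^{-\alpha}\Lambda_t(1).
\end{equation}

Set $\gamma'_m=\gamma_m\mathbf 1_{m\le J}$. Lemma~\ref{lem:event}(a) gives $|d_m(0)|\le2R\phi(m)$. By Lemma~\ref{lem:sums}(b) and $K_T\le J$, there is $C_0=C_0(\alpha,p)\ge1$ such that
\begin{equation}\label{eq:free}
(1-\gamma'_m)^t|d_m(0)|\le\tfrac12C_0E_m(t)\qquad(m\ge0,\ t\le T).
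\end{equation}
Finally put $\Phi(t)=\jb{K_t}^{1-\beta}/J$, which is $\gtrsim J^{-\beta}$ for $t\le T$. We prove the following two statements for all $t\le T$.

\smallskip
\noindent$(\mathrm R_t)$ For all $m$, $|d_m(t)|\le C_0E_m(t)$.

\smallskip
\noindent$(\mathrm F_t)$ We have $|\Lambda_t(1)|\le2C_0E_0(t)$, and for $j\in B_k$,
\begin{align*}
|F^w_j|+(Lj)^{-2}\big(|F^a_j|+|F^b_j|\big)&\le2C_0E_k(t)&&\text{if }k\le J,\\
|F^w_j|+|F^a_j|+|F^b_j|&\le\ell(k)\Phi(t)&&\text{if }k>J.
\end{align*}

Statement $(\mathrm R_0)$ follows from \eqref{eq:free}. Assume $(\mathrm R_s)$ for $s\le t$ and $(\mathrm F_s)$ for $s<t$. Steps 1--3 prove $(\mathrm F_t)$, and Step 4 proves $(\mathrm R_{t+1})$ when $t<T$.

\subsubsection*{Step 1: displacements}
Since $\beta-1<\delta$,
\[
\Sigma:=\sum_{s<T}\Phi(s)\lesssim K_T^{1-\lambda}/J\le J^{-\lambda}\log^{-4}n .
\]
First sum the increments of $a_j$ in \eqref{eq:update}. In the head, \eqref{eq:rates} and Lemma~\ref{lem:sums}(a) bound the total by $O(\eps\kappa)$. In the tail it is at most $\eta j^{-\alpha}\ell(k)\Sigma=o_*(1)$. Hence $|a_j|\le2\kappa$ up to time $t$. Summing all the increments now gives
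\begin{align}
u_j(t)&\lesssim\frac{\eps}{\ell(k)}\min\{1,t\jb k^{-\delta}\}&&(k\le J),\label{eq:head}\\
u_j(t)&=O_*\big(k^\lambda\ell(k)\Sigma\big)&&(k>J).\label{eq:tail}
\end{align}
Because $\lambda<1$, every tail neuron has $k/2\le\omega_j\le2k$ for large $n$. Similarly $\sum_jj^{-\alpha}c_j=O_*(1)$.

\subsubsection*{Step 2: the tail and the sampling error are negligible}
Let $g\in\{1,x/L\}$ and $\omega\in\mathbb R$. We claim that for a tail neuron $j\in B_k$,
\begin{equation}\label{eq:single}
|(f^j_t-f^j_0,ge^{\ii\omega x})|\lesssim\frac{\kappa j^{-\alpha}u_j}{\jb{|\omega|-k}} .
\end{equation}
If $u_j\le1$, the difference equals $\kappa j^{-\alpha}(g_1\cos kx+g_2\sin kx)$ with $\|g_1\|_{C^1},\|g_2\|_{C^1}\lesssim u_j$. One integration by parts gives the claim. If $u_j>1$, integrate the two terms by parts separately, and use
\[
\jb{|\omega|-k}\le(1+u_j)\jb{|\omega|-\omega_j}.
\]
So \eqref{eq:single} holds however far the neuron has traveled.

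We sum \eqref{eq:single} using \eqref{eq:rates} and \eqref{eq:tail}, splitting the sum over $k$ into dyadic ranges:
\begin{equation}\label{eq:z}
|(z_t,ge^{\ii\omega x})|
=O_*\Big(\Sigma\sum_{k>J}\frac{k^{-\delta}\ell(k)}{\jb{|\omega|-k}}\Big)
=O_*\big(\Sigma J^{-\delta}\log^2n\big)=o_*(\phi(J)).
\end{equation}

By Step 1, $h-f_t$ is a sum over $k\ge0$ of groups of sinusoids. The $k$-th group has frequencies at most $2k+1$ in absolute value and total amplitude $O_*(\jb k^{-\beta})$. Apply Lemma~\ref{lem:event}(b) term by term and add \eqref{eq:z}. Since $\beta>1$, we obtain
\begin{equation}\label{eq:pop}
\Lambda_t(ge^{\ii\omega x})=(r_t,ge^{\ii\omega x})+o_*(\phi(J))+O_*\Big(\sqrt{\log(n+|\omega|)/n}\Big).
\end{equation}
For $k\le J$ we have $E_k(t)\ge R\phi(2J)$. So by \eqref{eq:scales}, when $|\omega|\le J+1$ and $n$ is large, the error in \eqref{eq:pop} is at most $\eps E_k(t)$.

\subsubsection*{Step 3: forces}
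Let $j\in B_k$ be a head neuron. Since $\|x/L-1\|_{C^2}\lesssim\eps$,
\[
\frac xL\cos(kx+\psi_j)=\cos kx+g_1\cos kx+g_2\sin kx,\qquad
\|g_1\|_{C^2}\lesssim\eps,\quad\|g_2\|_{C^2}\lesssim u_j .
\]
By $(\mathrm R_t)$, Lemma~\ref{lem:coef} and Lemma~\ref{lem:sums}(d), the pairing of $r_t$ with $g_1\cos kx$ is $O(\eps E_k(t))$. By Lemma~\ref{lem:sums}(e) and \eqref{eq:head}, its pairing with $g_2\sin kx$ is at most a constant times
\[
\eps E_k(t)+\mathbf 1_{k>K_t}\,\frac{\eps R\,t\jb{K_t}^{1-\beta}}{\ell(k)\jb k^{1+\delta}}
\le\eps E_k(t)+\mathbf 1_{k>K_t}\,\eps R\phi(k)\Big(\frac{\jb{K_t}}{\jb k}\Big)^{1-\lambda}
\lesssim\eps E_k(t).
\]
Together with \eqref{eq:pop} this proves
\begin{equation}\label{eq:Fw}
F^w_j=\varrho_kd_k(t)+O(\eps E_k(t)).
\end{equation}
For the other two forces, Lemmas~\ref{lem:coef} and~\ref{lem:sums}(e),(b) give
\[
|F^a_j|+|F^b_j|\lesssim\ell(k)E_0(t)\lesssim\jb k^\beta\ell(k)^2E_k(t).
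\]
As $j\ge\jb k$ and $\beta<2$, it follows that
\begin{equation}\label{eq:Fab}
(Lj)^{-2}\big(|F^a_j|+|F^b_j|\big)\lesssim\eps E_k(t)/\ell(k).
\end{equation}
Also $\Lambda_t(1)=d_0(t)+O(\eps E_0(t))$. For small $\eps$ this proves the part of $(\mathrm F_t)$ concerning the head and the output biases.

For a tail neuron, $\omega_j\ge J/2$. Lemmas~\ref{lem:coef} and~\ref{lem:sums}(e) give
\[
|(r_t,ge^{\ii\omega_jx})|\lesssim R\big(J^{-\beta}+\Phi(t)\big)\lesssim R\,\Phi(t).
\]
Since $\log(n+2k)\lesssim\ell(k)$ for $k>J$, \eqref{eq:pop} shows that the three forces are $O_*(\sqrt{\ell(k)}\,\Phi(t))$. As $\ell(k)\ge\ell(J)\to\infty$, their sum is at most $\ell(k)\Phi(t)$ for large $n$. Thus $(\mathrm F_t)$ holds.

\subsubsection*{Step 4: the residual}
By $(\mathrm F_t)$, the bound \eqref{eq:head} holds at time $t+1$ as well. For a head neuron, let $(a^\tau,\psi^\tau)$, $0\le\tau\le1$, interpolate linearly between the two times. Then
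\[
\Delta f^j=j^{-\alpha}\int_0^1\Big(\Delta a_j\sin(kx+\psi^\tau)+a^\tau\Delta\psi_j\cos(kx+\psi^\tau)\Big)d\tau .
\]
Here $\|\psi^\tau\|_{C^2}\lesssim\eps/\ell(k)$ and $a^\tau a_j=\kappa^2(1+O(\eps))$. Inserting \eqref{eq:update}, \eqref{eq:Fw} and \eqref{eq:Fab}, we find
\[
\Delta f^j=\kappa j^{-\alpha}\mu_j\Big(\varrho_k^2d_k(t)e_k+E_k(t)\,(g_3\cos kx+g_4\sin kx)\Big),
\]
where $\|g_3\|_{C^2}\lesssim\eps$ and $\|g_4\|_{C^2}\lesssim\eps/\ell(k)$. The output biases together change the network by a constant of size $O(\eta E_0(t))=O(\eps\gamma_0E_0(t))$. The terms $f^j$ of the tail do not affect $r_{t+1}-r_t$. Summing over the head with \eqref{eq:rates} and Lemma~\ref{lem:coef},
\begin{equation}\label{eq:rec}
d_m(t+1)=(1-\gamma'_m)d_m(t)+\chi_m(t),\qquad
|\chi_m(t)|\lesssim\eps\sum_kQ_{mk}\gamma_kE_k(t).
\end{equation}

This recursion holds at all earlier times too. Writing $t'=t+1$, we claim that
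\begin{equation}\label{eq:duhamel}
\big|d_m(t')-(1-\gamma'_m)^{t'}d_m(0)\big|
\le\sum_{s<t'}(1-\gamma'_m)^{t'-1-s}|\chi_m(s)|\lesssim\eps E_m(t').
\end{equation}
Lemma~\ref{lem:sums}(a),(c) gives $\sum_{s<t'}|\chi_m(s)|\lesssim\eps R\phi(m)$. This proves the claim for $m\ge K_{t'}$.

If $m<K_{t'}$, then $m\le J$ and $\gamma'_m=\gamma_m$. The terms $s<t'/2$ contribute $O(\eps R\phi(m)e^{-\gamma_mt'/2})$, which is $O(\eps E_m(t'))$ by Lemma~\ref{lem:sums}(b). For $s\ge t'/2$ and every $k$,
\[
E_k(s)\le R\phi(K_{t'/2})\lesssim E_m(t').
\]
Hence $|\chi_m(s)|\lesssim\eps\gamma_mE_m(t')$ by Lemma~\ref{lem:sums}(c). The geometric weights sum to at most $1/\gamma_m$, and \eqref{eq:duhamel} follows.

For small $\eps$, \eqref{eq:free} and \eqref{eq:duhamel} give $(\mathrm R_{t+1})$. The induction is complete.

\subsection{Conclusion}

Statement $(\mathrm R_t)$ gives $\|r_t\|^2\lesssim\sum_mE_m(t)^2\lesssim R^2\Ec(K_t)$.

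The function $z_t$ is a sum of sinusoids of total amplitude $O_*(J^{1-\beta})$. Pairing each of them with $z_t$ and using \eqref{eq:z}, we get $\|z_t\|^2=o_*(J^{1-2\beta})$. On the other hand, \eqref{eq:scales} gives $\Ec(K_t)\ge\Ec(K_T)\gtrsim J^{1-2\beta}$. Therefore $\|z_t\|^2=o_*(\Ec(K_t))$. Since $h-f_t=r_t-z_t$, the upper bound in \eqref{eq:law} follows.

For the lower bound take $h_m=\pm R\phi(m)$, with sign opposite to that of $(f_0,e_m)$. Then $|d_m(0)|\ge R\phi(m)$. For a suitable $C_1=C_1(\alpha,p)$ and all $m\ge C_1\jb{K_t}$ we have
\[
(1-\gamma'_m)^t\ge1-t\gamma_m\ge\tfrac12 .
\]
For these $m$ and small $\eps$, \eqref{eq:duhamel} gives $|d_m(t)|\ge R\phi(m)/4$. Hence $\|r_t\|^2\gtrsim R^2\Ec(K_t)$, and $z_t$ is again negligible. This proves Theorem~\ref{thm:main}. \qed

\medskip
For Remark~\ref{rem:flow}, let $t$ run over the multiples of $\varsigma\in(0,1]$. Every increment and every sum over time then acquires a factor $\varsigma$, and $(1-\gamma'_m)^t$ becomes $(1-\varsigma\gamma'_m)^{t/\varsigma}$. All the estimates hold uniformly in $\varsigma$. At finite width the loss is smooth, so the iterates converge to the gradient flow as $\varsigma\to0$.

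\section{Regular models and the barrier}

\subsection{Proof of Theorem \ref{thm:barrier}}

For an integer $K\ge1$ put $\varphi=\phi(2K)$, and draw
\[
h=\varphi\sum_{K<k\le2K}\zeta_ke_k\in\Hc
\]
with independent uniform signs $\zeta_k$. Then $K\varphi\le1$, $\|h\|^2=K\varphi^2\le1$ and $\|h\|_\infty\le\sqrt2$. It suffices to bound the probability of a large error on average over the signs.

\emph{Case 1: $\varphi<n^{-1/2}$.} Flipping one sign changes the law of the data by a Kullback--Leibler divergence $2n\varphi^2\le2$. Any test between two such laws has average error at least $e^{-2}/4$ \cite[Ch.~2]{Tsybakov}. So any estimator has on average at least $Ke^{-2}/4$ coefficients of the wrong sign among the $K$ indices. With probability at least $e^{-2}/8>1/100$ it has at least $Ke^{-2}/8$ of them. Each costs at least $\varphi^2$, so the squared error is at least $c(\beta)\Ec(K)$. Taking $K=\lceil n^{1/(2\beta)}\rceil$ proves the minimax statement.

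\emph{Case 2: $\varphi\ge n^{-1/2}$.} Let $\Dc$ and $G$ correspond to $\rho=1+\sqrt{20\eta}$, and set
\[
Z_1=\sup_{g\in\Dc}(h,g),\qquad Z_2=\sup_{g\in\Dc}\frac1n\sum_iY_ig(X_i).
\]
Let $W$ be the isonormal Gaussian process on $L^2(I)$. The central limit theorem on finite subsets of $\Dc$, with Fatou's lemma, gives $\E\sup_{\Dc}W\le G$. Conditioning on the signs of $W(e_k)$, $K<k\le2K$, and applying Jensen's inequality yields $\E Z_1\le\sqrt{\pi/2}\,G\varphi$.

We next use symmetrization, the contraction principle, and the comparison of Rademacher with Gaussian averages \cite{LT}. They give
\[
\E Z_2\le\E Z_1+\big(2\sqrt{\pi/2}\,\sqrt2+1\big)\frac G{\sqrt n}\le6G\varphi .
\]
Also $\E\Lc(\theta_0)\le1$. By Markov's inequality, with probability at least $7/10$,
\[
Z_1\le60G\varphi,\qquad Z_2\le60G\varphi,\qquad\Lc(\theta_0)\le10 .
\]
On this event every step has length at most $\sqrt{20\eta}$.

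Write $\rho_s=\|\theta_s-\theta_0\|$. If $s\le t$ and $\rho_s\le\rho$, the Cauchy--Schwarz inequality and the descent property give
\[
\rho_s^2\le2\eta t\big(\Lc(\theta_0)-\Lc(\theta_s)\big)
\le\frac{2\eta t}n\sum_iY_ig_{\theta_s}(X_i)\le2\eta t\rho_sZ_2 .
\]
Hence $\rho_s\le120\eta Gt\varphi$.

Now choose $K=\lceil C_2t\rceil$ with $C_2=\max\{1,120\eta G,28800\eta G^2\}$. Then $\rho_s\le K\varphi\le1$, so $\rho_{s+1}\le\rho$. By induction the bound on $\rho_s$ holds up to $s=t$. Consequently
\[
(h,g_{\theta_t})\le\rho_tZ_1\le7200\eta G^2t\varphi^2\le K\varphi^2/4,
\]
and $\|g_{\theta_t}-h\|^2\ge\|h\|^2-2(h,g_{\theta_t})\ge K\varphi^2/2$.

For this choice of $K$ one of the two cases applies, and $K\varphi^2$ is comparable to $\Ec(t)$. \qed

\subsection{Proof of Proposition \ref{prop:examples}}

(i) Take for $\Dc$ the unit ball of the reproducing kernel Hilbert space. The supremum equals $\|\sum_i\xi_i\mathsf k(X_i,\cdot)\|$ in that space, so $G^2=\E\,\mathsf k(X,X)$ works.

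For (ii) and (iii), let $\|g\|_{BV}$ be the supremum of $|g|$ plus its total variation on $I$. Order the $X_i$, sum by parts, and apply Doob's inequality to the partial sums of the $\xi_i$. This shows that the unit ball of $BV$ has $G\le4$. It therefore suffices to prove $\|g_\theta\|_{BV}\le C\|\theta-\theta_0\|$ on bounded sets. In case (iii) this is immediate, since the network is $C^2$ in $(\theta,x)$.

(ii) Let $\theta_j^0$ be the initial parameters of neuron $j$, and $\Delta_j$ their change. The stated learning rate corresponds to the norm $\|\Delta\|^2=N^{1-2s}\sum_j|\Delta_j|^2$. The change of $a\sigma(wx+b)+c$ has $BV$ norm at most
\[
C(1+|\theta_j^0|^2)|\Delta_j|+C|\Delta_j|^2 .
\]
For smooth $\sigma$ this follows by estimating the function and its derivative $aw\sigma'(wx+b)$. For ReLU, let $v^\tau$ interpolate linearly between the two preactivations, and use
\[
\sigma(v^1)-\sigma(v^0)=\int_0^1\mathbf 1_{v^\tau>0}\,(v^1-v^0)\,d\tau .
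\]
Summing over $j$ with the factor $N^{-s}$,
\[
\|g_\theta\|_{BV}\le C\Big(1+\frac1N\sum_j|\theta_j^0|^4\Big)^{1/2}\|\Delta\|+CN^{s-1}\|\Delta\|^2 .
\]

(iv) On a bounded set of displacements, the change of neuron $j$ lies in $Cj^{1-\alpha}|\Delta_j|$ times the closed convex hull of
\[
\Dc_j=\{x^m\cos(\omega x+b):\ m\in\{0,1\},\ |\omega|\le Cj,\ b\in\mathbb R\}.
\]
Let $V_j=\sup_{g\in\Dc_j}n^{-1/2}\sum_i\xi_ig(X_i)$. The sums $n^{-1/2}\sum_i\xi_iX_i^me^{\ii\omega X_i}$ and their $\omega$-derivatives have moments of every order $q$, bounded uniformly in $n$ and $\omega$. Sobolev's inequality on $|\omega|\le Cj$ then gives $\E V_j^q\le C_qj$. By Cauchy--Schwarz in $j$ we may take
\[
G^2=C\sum_jj^{2-2\alpha+2/q},
\]
which is finite for large $q$ when $\alpha>3/2$. \qed

\section{Proof of Theorem \ref{thm:features}}

Let $v_i=Y_i-f_0(X_i)$ be the initial residuals at infinite width, and put
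\[
U(k)=\frac1n\sum_iv_iX_i\cos kX_i .
\]
Almost surely $v\neq0$, and the points $X_i-L$ are distinct and lie in $(0,\pi)$. Hence
\[
\lim_{K\to\infty}\frac1K\sum_{k<K}U(k)^2=\frac1{2n^2}\sum_iv_i^2X_i^2>0 .
\]
Since $U$ is bounded, $|U(k)|$ is bounded below on a set of integers of positive lower density.

For $j\in B_k$, the first step changes $jw_j$ by $\eta j^{2-\alpha}a_jU(k)$. As $\alpha<2$, this proves (i).

At width $N$, let $v^N$ be the initial residuals and $\Delta f$ the change of the linearized network after one step. Then
\[
\frac1n\sum_iv_i^N\Delta f(X_i)=\eta\|\nabla\Lc\|^2 .
\]
We have $v^N\to v$ as $N\to\infty$. Keeping only the derivatives in the $w_j$, Fatou's lemma gives
\[
\liminf_{N\to\infty}\|\nabla\Lc\|^2\ge\kappa^2\sum_kS_kU(k)^2=\infty ,
\]
because $S_k\gtrsim\jb k^{-\delta}$ and $\delta<1$. Thus $\sum_i\Delta f(X_i)^2\to\infty$ while $v^N$ stays bounded, which proves (ii). \qed

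\end{document}
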